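# THE SIZE OF LINEAR PROGRAMS APPROXIMATING SMOOTH, UNIFORMLY CONCAVE–CONVEX HOMOGENEOUS PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and setting of the problem

Duality for homogeneous programming (=HP) goes back to Eisenberg [5], and a very general form of it is due to Gwinner [7]. Nozawa [10] rewrote every HP as a linear program, with one variable for each ray of the primal cone and one constraint for each ray of the dual cone.

We ask how far this linearization can be shrunk when an error $\varepsilon$ is allowed and arbitrary linear programs may compete with it. For smooth, uniformly concave–convex data on polyhedral cones, we find the worst-case answer up to constant factors. Compared with the best choice of rays, the number of matrix entries can be reduced by the factor $\log(1/\varepsilon)$, and by no more.

Let $P\subset R^m$ and $Q\subset R^n$ be polytopes with interior points, where $m,n\ge1$, and put $d=m+n$. Let $X$ and $Y$ be the cones generated by $P\times\{1\}$ and $Q\times\{1\}$. We identify $x\in P$ with $(x,1)$, and affine functions on $P$ with linear functions on $X$. The same convention applies to $Q$.

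A *kernel* is a continuous function $h:P\times Q\to[1,2]$ which is concave in $x$ and convex in $y$. It is extended to $X\times Y$ by positive homogeneity in each variable. For $\kappa\ge1$, we call it *$\kappa$-regular* if it is of class $C^2$ and the eigenvalues of $-D_x^2h$ and $D_y^2h$ lie in $[1/\kappa,\kappa]$ on $P\times Q$. A pair $(f,g)$ of linear functions is *admissible* if $1\le f\le2$ on $P$ and $1\le g\le 2$ on $Q$. The primal and dual problems are

$$(PHP)\qquad M(f,g)=\inf\{f(x);\ x\in X,\ h(x,\cdot)\ge g\text{ on }Y\},$$

$$(DHP)\qquad M^*(f,g)=\sup\{g(y);\ y\in Y,\ h(\cdot,y)\le f\text{ on }X\}.$$

For nonempty $I\subset P$ and $J\subset Q$, the *ray program* on $(I,J)$ is

$$\inf\Big\{\sum_{a\in I}u(a)f(a);\ u\ge0,\ \sum_{a\in I}u(a)h(a,b)\ge g(b)\text{ for all }b\in J\Big\},$$

where $u$ has finite support. Nozawa's program is the case $(I,J)=(P,Q)$. In our setting the sublevel sets of $f$ on $X$ are compact, so his closedness condition holds. The feasible set of DHP is also compact. Hence [10; Theorems 3.1 and 3.3] give

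**Theorem 1.1** (Nozawa). *For an admissible pair, PHP and DHP have optimal solutions. Both problems have the same value as the ray program on $(P,Q)$.*

This value lies in $[1/2,4]$. By a *linear program with $k$ variables and $l$ constraints* we mean

$$(LP)\qquad M_L(f,g)=\inf\{\langle\alpha(f),u\rangle;\ u\in R^k,\ u\ge0,\ Au\ge\beta(g)\}.$$

Here $k,l\ge1$, $A$ is any real $l\times k$ matrix, and $\alpha,\beta$ are any affine maps. The program is *$\varepsilon$-exact* for $h$ if $|M_L(f,g)-M(f,g)|\le\varepsilon$ for all admissible pairs. Thus, as in [10], the matrix depends on $h$, while $f$ and $g$ enter only through the cost and the right-hand side.

Throughout, $0<\varepsilon\le1/2$. Unless stated otherwise, the constants $C$, and those implicit in $O$ and $\asymp$, depend only on $P,Q,\kappa$. Our main result is

**Theorem 1.2.** (a) *There is $\kappa_0=\kappa_0(P,Q)$ with the following property. For every $\varepsilon$ there is a $\kappa_0$-regular kernel for which every $\varepsilon$-exact linear program satisfies*

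$$kl\ \ge\ C^{-1}\,\frac{\varepsilon^{-d/2}}{\log(1/\varepsilon)}.$$

(b) *Suppose that $\min(k,l)\ge C$ and $kl\log\min(k,l)\ge C\varepsilon^{-d/2}$. Then every $\kappa$-regular kernel has an $\varepsilon$-exact linear program with at most $k$ variables and $l$ constraints.*

With the elementary Theorem 2.1, this determines the following worst-case orders over the $\kappa$-regular kernels, for any fixed $\kappa\ge\kappa_0$.

| | least $kl$ | least $k+l$ |
|---|---|---|
| ray programs | $\varepsilon^{-(m+n)/2}$ | $\varepsilon^{-\max(m,n)/2}$ |
| all linear programs | $\varepsilon^{-(m+n)/2}/\log(1/\varepsilon)$ | $\varepsilon^{-(m+n)/4}/\sqrt{\log(1/\varepsilon)}$ |

Parts (a) and (b) match for every shape of matrix in which $\min(k,l)$ is at least a fixed positive power of $1/\varepsilon$. For thinner matrices a gap of at most a logarithmic factor remains. For kernels without regularity we determine the least $kl$ only up to that factor, and we do not determine the least $k+l$.

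The closest earlier work concerns convex bodies. Dudley [4] and Bronshtein and Ivanov [3] approximated a convex body in $R^{d+1}$ by polytopes with $O(\varepsilon^{-d/2})$ facets or vertices. Auxiliary variables can reduce the size, and Ben-Tal and Nemirovski [1] obtained $O(\log(1/\varepsilon))$ inequalities for a ball. Shitov [12] described every $N$-gon by $O(N^{2/3})$ inequalities. Kwan, Sauermann and Zhao [8] showed that the right order is $\sqrt N$ for the convex hull of $N$ random points on a sphere of fixed dimension. Fiorini, Rothvoß and Tiwary [6] used the rounding argument of Rothvoß [11] to find lattice $N$-gons which need at least a constant times $\sqrt{N/\log N}$ inequalities.

We pass between linear programs and nonnegative factorizations as Yannakakis [13] did. Part (a) adapts the rounding argument, and Lemma 4.2 is a version of the block decomposition in [8]. These two tools alone leave a logarithmic gap. The main new step, Lemma 4.4, shows that the logarithm lost in rounding can really be gained, by making one coefficient carry about $\log k$ bits of information on $h$. Tabulating all small patterns once is an idea from Lupanov's circuit synthesis [9]. Section 6 gives the corresponding sharp theorem for smooth convex bodies with curvature bounded above and below.

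## 2. Finite programs obtained from rays

Let $h$ be $\kappa$-regular and $s=(x,y)\in P\times Q$. Denote by $f_s$ the affine function tangent to $h(\cdot,y)$ at $x$, and by $g_s$ the one tangent to $h(x,\cdot)$ at $y$. For $a\in P$ and $b\in Q$, Taylor's formula gives

$$\frac{|a-x|^2}{2\kappa}\le f_s(a)-h(a,y)\le\frac\kappa2|a-x|^2,\qquad \frac{|b-y|^2}{2\kappa}\le h(x,b)-g_s(b)\le\frac\kappa2|b-y|^2.\tag{2.1}$$

**Lemma 2.1.** (i) *If $(f_s,g_s)$ is admissible, then $M(f_s,g_s)=h(s)$.*

(ii) *For an admissible pair $(f,g)$ there are $s=(x,y)$, $s'=(x',y')$ in $P\times Q$ and $t,t'\in(0,2]$ such that*

$$tg_s\ge g\text{ on }Y,\qquad t'f_{s'}\le f\text{ on }X,\qquad tf(x)=M(f,g)=t'g(y').$$

Proof. In (i), the points $x$ and $y$ are feasible for PHP and DHP, and both give the value $h(s)$.

For (ii), let $tx$ and $t'y'$ be optimal solutions with $x\in P$ and $y'\in Q$. The bounds on $f,g,h$ imply $t,t'\in(0,2]$. Let $y$ minimize the nonnegative function $th(x,\cdot)-g$ on $Q$. Its tangent at $y$ is nonnegative on $Q$, so $tg_s\ge g$. Similarly, let $x'$ minimize $f-t'h(\cdot,y')$ on $P$. ∎

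**Theorem 2.1.** *A $\kappa$-regular kernel has an $\varepsilon$-exact ray program with $|I|\le C\varepsilon^{-m/2}$ and $|J|\le C\varepsilon^{-n/2}$. If all pairs $(f_s,g_s)$ are admissible, then every finite $\varepsilon$-exact ray program has $|I|\ge C^{-1}\varepsilon^{-m/2}$ and $|J|\ge C^{-1}\varepsilon^{-n/2}$.*

Proof. Cut $P$ by a cubical grid into pieces of diameter at most $\delta$, and let $I$ consist of their $O(\delta^{-m})$ vertices. Define $J$ in the same way.

Let $tx$ be optimal for PHP, and write $x=\sum\mu(a)a$ as a convex combination of the vertices of its piece. By (2.1), $\sum\mu(a)h(a,b)\ge(1-\kappa\delta^2/2)h(x,b)$ for all $b\in Q$. So the ray program has value at most $M/(1-\kappa\delta^2/2)$. The same argument for DHP, with weak duality, gives the lower bound $M/(1+\kappa\delta^2/2)$. Take $\delta$ to be a small multiple of $\sqrt\varepsilon$.

For the converse, take $a\in I$ and $y\in Q$, and put $s=(a,y)$ and $r=\operatorname{dist}(y,J)$. Then $h(a,b)\ge(1+r^2/(4\kappa))g_s(b)$ for $b\in J$. Applying $\varepsilon$-exactness to $(f_s,g_s)$, we obtain

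$$h(s)-\varepsilon\le \frac{h(s)}{1+r^2/(4\kappa)},$$

whence $r^2\le8\kappa\varepsilon$.

Next take $b\in J$ and $x\in P$, and put $s=(x,b)$ and $r=\operatorname{dist}(x,I)$. Then $h(a,b)\le(1-r^2/(4\kappa))f_s(a)$ for $a\in I$. The constraint indexed by $b$ gives $h(s)\le(1-r^2/(4\kappa))(h(s)+\varepsilon)$, whence $r^2\le4\kappa\varepsilon$.

Thus $I$ and $J$ are $C\sqrt\varepsilon$-dense in $P$ and $Q$, and the bounds follow by comparing volumes. ∎

REMARK. Every kernel, regular or not, has an $\varepsilon$-exact program with $kl=O(\varepsilon^{-d/2})$. Consider the pairs $(x,\gamma)$ with $x\in P$, $\gamma$ affine, and $0\le\gamma\le h(x,\cdot)$ on $Q$. They form a compact convex subset of $R^{d+1}$ of diameter $O(1)$. By [3], it contains $O(\varepsilon^{-d/2})$ points $(x_i,\gamma_i)$ whose convex hull is $\varepsilon$-dense in it.

Minimize $\sum u_if(x_i)$ subject to $u\ge0$ and to $\sum u_i\gamma_i\ge g$ at the vertices of $Q$. The value is at least $M$, by superlinearity. It is at most $M+C\varepsilon$, as we see by approximating $(x,g/t)$ for an optimal solution $tx$. It remains to rescale $\varepsilon$.

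## 3. A lower bound for arbitrary linear programs

A real function $F$ on a product $U\times V$ will be called a matrix, even when $U$ and $V$ are infinite.

DEFINITION 3.1. The matrix $F$ is of *type $(k,r)$* if it is a sum of at most $r$ products $a_i(u)b_i(v)$, where $a_i,b_i\ge0$ and the *row factors* $a_i$ span a space of dimension at most $k$. Type $O(k,r)$ means type $(Ck,Cr)$.

Types add when matrices are added, and when a matrix is assembled from a partition of its rows or columns. The type is preserved when rows or columns are deleted, repeated, or multiplied by nonnegative numbers.

**Lemma 3.1.** *Fix $p,B\ge1$ and integers $1\le k\le r$. Consider all finite systems of vectors $z_e,\xi_e\in[-B,B]^p$ for which the matrix $\langle z_e,\xi_{e'}\rangle$ is of type $(k,r)$. They can be divided into at most $\exp(Ckr\log(2r/\varepsilon))$ classes, where $C=C(p,B)$, so that any two systems $(z,\xi)$ and $(z',\xi')$ in one class satisfy*

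$$\langle z_e,\xi'_{e'}\rangle\ge-\varepsilon\quad\text{for all }e,e'.$$

Proof. Use exactly $r$ terms, and normalize each so that either $\max_ea_i(e)=1$ or $a_i=b_i=0$. Then $0\le b_i\le pB^2$. The vectors

$$y_e=(z_e,a_1(e),\dots,a_r(e))\in[-B,B]^{p+r}$$

span a space of dimension at most $k+p$. Choose among them a basis of largest volume. By Cramer's rule, every $y_e$ has coefficients in $[-1,1]$ with respect to this basis.

Pad the basis with zero vectors to a list of length $k+p$, and round every coordinate down to a multiple of $\gamma>0$. Put two systems in one class when their rounded lists agree. There are at most $(2B/\gamma+2)^{(k+p)(r+p)}$ classes.

For two systems in one class, $y_e$ is within $(k+p)\gamma$, in the maximum norm, of the span of the vectors $y'$ of the second system. The linear form

$$(z,a)\longmapsto\langle z,\xi'_{e'}\rangle-\sum_ia_ib'_i(e')$$

vanishes on that span, and the absolute values of its coefficients sum to at most $Cr$. Since $a_i(e)b'_i(e')\ge0$, we obtain $\langle z_e,\xi'_{e'}\rangle\ge-Cr(k+p)\gamma$. Take $\gamma$ to be a small multiple of $\varepsilon/r^2$. ∎

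Proof of Theorem 1.2 (a). Fix a smooth function $\zeta$ supported in the open unit ball of $R^d$, with $\zeta(0)>0$, $\nabla\zeta(0)=0$ and $\|D^2\zeta\|\le1$. Let $\theta>0$ be small in terms of $P,Q$, and define $\delta$ by $\theta\delta^2\zeta(0)=16\varepsilon$. We may assume that $\delta\le1$ and $\varepsilon\le1/8$, since otherwise the assertion follows from $kl\ge1$.

Choose $N\ge C^{-1}\varepsilon^{-d/2}$ points $s_e=(x_e,y_e)$ of $P\times Q$ at mutual distances at least $2\delta$. For $\omega\in\{0,1\}^N$ and $s=(x,y)$, put

$$h_\omega(s)=\frac32+\theta(|y|^2-|x|^2)+\theta\delta^2\sum_e\omega_e\,\zeta\Big(\frac{s-s_e}\delta\Big).$$

The eigenvalues of $-D_x^2h_\omega$ and $D^2_yh_\omega$ lie in $[\theta,3\theta]$. For small $\theta$, all the $h_\omega$ are therefore $\kappa_0$-regular kernels with $\kappa_0=1/\theta$. Moreover all their tangents $f_s,g_s$ take values in $[5/4,7/4]$ on $P,Q$.

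Let $(f_e,g_e)$ be the pair of tangents of $h_0$ at $s_e$. If $\omega_e=0$, then the value $M(f_e,g_e)$ for $h_\omega$ equals $h_0(s_e)$, by Lemma 2.1. If $\omega_e=1$, then

$$h_\omega(x_e,\cdot)\ge g_e+16\varepsilon\ge(1+8\varepsilon)g_e\quad\text{on }Q,$$

so the value is at most $h_0(s_e)/(1+8\varepsilon)\le h_0(s_e)-4\varepsilon$. Consequently:

(3.1) If $\omega\ne\omega'$, then any $\varepsilon$-exact programs for $h_\omega$ and $h_{\omega'}$ have values differing by at least $2\varepsilon$ at some $(f_e,g_e)$.

Consider an $\varepsilon$-exact program with $k$ variables and $l$ constraints for one of these kernels. Let $u_e$ and $v_e$ be its optimal primal and dual solutions at $(f_e,g_e)$. Define affine functions

$$\psi_e(f)=\langle\alpha(f),u_e\rangle,\qquad\chi_e(g)=\langle\beta(g),v_e\rangle.$$

For admissible $(f,g)$ we have $\psi_e(f)\ge M_L(f,g_e)\ge0$ and $\chi_e(g)\le M_L(f_e,g)\le5$. Also $\psi_e(f_e)=\chi_e(g_e)\in[0,5]$. The admissible set contains a ball of fixed radius about $(f_e,g_e)$. Hence the coefficients of $\psi_e$ and $\chi_e$ are bounded by $C$.

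Let $z_e\in R^{d+4}$ consist of the coefficients of $\psi_e$ followed by $(g_e,1)$. Let $\xi_e$ consist of $(f_e,1)$ followed by the coefficients of $-\chi_e$. Then

$$\langle z_e,\xi_{e'}\rangle=\psi_e(f_{e'})-\chi_{e'}(g_e)=\langle u_e,\alpha(f_{e'})-A^Tv_{e'}\rangle+\langle Au_e-\beta(g_e),v_{e'}\rangle .$$

This is a sum of $k+l$ products of nonnegative factors. The row factors span a space of dimension at most $k+n+2$, and the column factors one of dimension at most $l+m+2$. So this matrix or its transpose is of type $O(\min(k,l),k+l)$.

Lemma 3.1, with $z$ and $\xi$ interchanged if $k>l$, divides the programs into at most $\exp(Ckl\log(2kl/\varepsilon))$ classes. For two programs in one class,

$$M_L(f_e,g_e)-M'_L(f_e,g_e)=\langle z_e,\xi'_e\rangle\ge-\varepsilon,$$

and the same holds with the programs interchanged. By (3.1), each class serves at most one $\omega$.

Suppose that every $h_\omega$ has an $\varepsilon$-exact program with $kl\le K$. Summing over the at most $K^2$ pairs $(k,l)$, we get

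$$2^N\le K^2\exp(CK\log(2K/\varepsilon)).$$

Either $K\ge\varepsilon^{-d/2}$, or this inequality gives $N\le CK\log(1/\varepsilon)$. In both cases the assertion follows. ∎

The kernels $h_\omega$ also satisfy the hypothesis of the second part of Theorem 2.1. This establishes the first row of the table in Section 1.

## 4. Factorization of matrices with quadratic growth

In this section the constants depend only on $d$, $\kappa$ and the rank bound $\rho$. We write $\Lambda$ for the set of points of $Z^d$ in an axis-parallel cube of side $T\ge1$.

**Lemma 4.1.** *Let $E$ be a subset of the unit ball of a normed space of dimension at most $\rho$, and let $0<\eta\le1$. There are at most $(C/\eta)^\rho$ points, each within $\eta$ of $E$, whose convex hull contains $E$.*

Proof. In the coordinates of an Auerbach basis, take a grid of mesh $\eta/\rho$. Use the vertices of the cells which meet $E$. ∎

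**Corollary.** *A matrix of rank at most $\rho$ with entries in $[1/\kappa,\kappa]$ is a sum of $O(1)$ products of nonnegative factors. The row factors can be taken to be linear combinations of its columns.*

Proof. Apply the lemma to the columns, in their span with the supremum norm. They are convex combinations of $O(1)$ vectors, each within $1/(2\kappa)$ of a column. Such vectors are nonnegative. ∎

In the next lemma, several groups of columns share one space of row factors.

**Lemma 4.2.** *Let $U\subset\Lambda$, let $V$ be partitioned into $V_1,\dots,V_D$, and let $p:V\to\Lambda$. Suppose that $F$ has rank at most $\rho$ on each $U\times V_j$, and that*

$$\kappa^{-1}|u-p(v)|^2\le F(u,v)\le\kappa(1+|u-p(v)|^2).$$

*Then $F$ is of type $O(k,\ k+DT^d/k)$ for every $k\ge D$.*

Proof. Put $q=\lceil k^{1/d}\rceil$, and let $L\ge5$ be a large integer constant. Call the residue of $u$ modulo $LqZ^d$ its *label*. There are $O(k)$ labels.

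Partition the columns according to the group $V_j$ and the cube $b+[0,q)^d$, $b\in qZ^d$, which contains $p(v)$. There are $O(D+DT^d/k)$ parts. Put

$$U_b=\{u\in U;\ |u-b|_\infty\le2q\}.$$

The elements of $U_b$ have distinct labels. For a column $v$ belonging to $b$, define $F_0(u,v)=F(u',v)$ if some $u'\in U_b$ has the same label as $u$, and $F_0(u,v)=0$ otherwise. Then $F_0\ge0$, and $F_0$ depends on $u$ only through its label. It is thus a sum of $O(k)$ products whose row factors are the indicator functions of the labels.

Fix one part of the columns. There $F-F_0$ has rank at most $\rho$, and it vanishes on the rows in $U_b$. For any other row $u$, put $r=|u-b|_\infty>2q$. Then

$$\frac{r^2}{4\kappa}\le F(u,v)\le Cr^2.$$

If $F_0(u,v)\ne0$, then $r\ge(L-2)q$. For large $L$ it follows that

$$F_0(u,v)\le\kappa(1+9dq^2)\le \frac{r^2}{8\kappa}.$$

Hence the Corollary applies to $(F-F_0)/r^2$ on these rows. Multiplying back by $r^2$, we write $F-F_0$ on this part as a sum of $O(1)$ products of nonnegative factors, whose row factors are linear combinations of columns of $F-F_0$.

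Every row factor used lies in the span of the label indicators and the columns of $F$. This span has dimension at most $O(k)+\rho D=O(k)$. ∎

**Lemma 4.3.** *Assign a point $p(u)\in\Lambda$ to each row and a point $p(v)\in\Lambda$ to each column. Put $w(u,v)=\theta+|p(u)-p(v)|^2$, where $\theta$ is $0$ or $1$. If $F$ has rank at most $\rho$ and $w/\kappa\le F\le\kappa w$, then $F$ is of type $O(k,\ k+T^d/k)$ for every $k\ge1$.*

Proof. Fix $z\in p(U)$. On the span of the rows with $p(u)=z$, use the supremum norm with weight $1/w$. Columns with $w=0$ are omitted, since these rows vanish there.

By Lemma 4.1, these rows are convex combinations of a bounded number of vectors $F_i(z,\cdot)$ in their span which satisfy $w/(2\kappa)\le F_i\le2\kappa w$. By repeating vectors, we make their number independent of $z$. Thus

$$F(u,v)=\sum_i\lambda_i(u)F_i(p(u),v),\qquad\lambda_i\ge0.$$

Each $F_i$ has rank at most $\rho$, because its rows lie in the row space of $F$. Apply Lemma 4.2 with $D=1$ to each $F_i$. ∎

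We now show that, within the same size, we can test whether two points of $\Lambda$ carry the same entry of an arbitrary table.

**Lemma 4.4.** *Let $c:Z^d\to\{1,\dots,S\}$ be any function, and let $k\ge S^d$. There are a map $\tau$ on $\Lambda$ with at most $3^dS^{d+1}$ values and a function $\Delta\ge0$ such that, for $\sigma,\sigma'\in\Lambda$:*

(i) *$\tau(\sigma')$ determines $c(\sigma')$;*

(ii) *$\Delta(\sigma,\tau(\sigma'))\ge1$ whenever $c(\sigma)\ne c(\sigma')$;*

(iii) *the matrix $19|\sigma-\sigma'|^2-\Delta(\sigma,\tau(\sigma'))$ is of type $O(k,\ k+T^d/k)$.*

Proof. Each column $\sigma'$ can be written uniquely as

$$\sigma'=o+3Sq'+j',\qquad o\in\{0,S,2S\}^d,\quad q'\in Z^d,\quad j'\in\{S,\dots,2S-1\}^d.$$

Put $\tau(\sigma')=(o,j',c(\sigma'))$. With the same $o$, write a row as $\sigma=o+3Sq+j$, where $q\in Z^d$ and $j\in\{0,\dots,3S-1\}^d$. Define

$$\Delta(\sigma,\tau(\sigma'))=|j-j'|^2+\big(c(o+3Sq+j')-c(\sigma')\big)^2.$$

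This is a nonnegative integer. It vanishes only if $j=j'$ and $c(\sigma)=c(\sigma')$. So (i) and (ii) hold.

For (iii) we may treat the $3^d$ values of $o$ separately. Every coordinate of $j-j'$ has absolute value less than $2S$. Hence $S|q-q'|\le|\sigma-\sigma'|$, and therefore $|j-j'|\le4|\sigma-\sigma'|$. The matrix in (iii) is $F_1+F_2$, where

$$F_1=19|\sigma-\sigma'|^2-|j-j'|^2-2S^2|q-q'|^2,$$

$$F_2=2S^2|q-q'|^2-\big(c(o+3Sq+j')-c(o+3Sq'+j')\big)^2.$$

The matrix $F_1$ has rank at most $3(d+2)$ and lies between $|\sigma-\sigma'|^2$ and $19|\sigma-\sigma'|^2$. Lemma 4.2 with $D=1$ gives the required type.

The matrix $F_2/S^2$ depends on the row only through $q$, and it lies between $|q-q'|^2$ and $2|q-q'|^2$. For fixed $j'$ its rank is at most $d+5$. The points $q,q'$ lie in a cube of side $O(1+T/S)$. Apply Lemma 4.2 with the $D=S^d$ groups given by $j'$. Since $S^d(1+T/S)^d=O(k+T^d)$, the matrix $F_2$ also has the required type. ∎

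We shall use Bronshtein's entropy theorem [2]: for $0<\eta\le1$, the nonempty compact convex subsets of a fixed ball in $R^{d+1}$ have an $\eta$-net in the Hausdorff metric with at most $\exp(C\eta^{-d/2})$ elements.

**Theorem 4.1.** *Let $\Sigma\subset R^d$ have diameter at most $\kappa$, and let $z:\Sigma\to R^{d+1}$ be bounded. For $s'\in\Sigma$, let $\ell_{s'}$ be an affine function on $R^{d+1}$. Suppose that $\varphi(s,s')=\ell_{s'}(z(s))$ satisfies*

$$\kappa^{-1}|s-s'|^2\le\varphi(s,s')\le\kappa|s-s'|^2.$$

*Then, for every $k\ge2$, the matrix $\varphi+\varepsilon$ is of type*

$$O\Big(k,\ k+\frac{\varepsilon^{-d/2}}{k\log k}\Big).$$

Proof. We may assume that $k$ exceeds a large constant. Let $\mathbf B$ be the unit ball of $R^{d+1}$.

*Step 1: a list of shapes.* Put $S=\lfloor k^{1/(d+2)}\rfloor$ and $\eta=C_0(\log k)^{-2/d}$. For large $C_0$, the compact convex subsets of $(d+1)\mathbf B$ have an $\eta/3$-net with at most $S$ elements. Apply Lemma 4.1, with precision $\eta/3$, to the $\eta/3$-neighborhood of each element. We obtain polytopes $\Pi_1,\dots,\Pi_S$, each with at most $(C/\eta)^{d+1}\le S$ vertices. Every nonempty compact convex set $K\subset(d+1)\mathbf B$ satisfies

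$$K\subset\Pi_c\subset K+\eta\mathbf B\quad\text{for some }c.\tag{4.1}$$

*Step 2: localization.* Define $\delta$ by $\varepsilon=C_1\eta\delta^2$, and let $L\ge3$ be an integer. The constants $C_1$ and $L$ will be chosen in this order.

Cut $R^d$ into cubes of side $\delta$, and divide the columns into $L^d$ classes according to the residue modulo $L$ of the index of their cube. It suffices to treat one class. After a translation, its columns lie in the cubes

$$L\delta\sigma+\delta[-\tfrac12,\tfrac12)^d,\qquad \sigma\in Z^d.$$

For every $s\in\Sigma$, define $\sigma(s)\in Z^d$ by $s\in L\delta(\sigma(s)+[-\frac12,\frac12)^d)$. These points lie in a cube of side $T$, where

$$T^d=O(1+\delta^{-d})=O\big(1+\varepsilon^{-d/2}/\log k\big).$$

It is therefore enough to obtain type $O(k,\ k+T^d/k)$.

For a row $s$ and a column $s'$, write $\sigma=\sigma(s)$ and $\sigma'=\sigma(s')$. If $\sigma\ne\sigma'$, then

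$$\tfrac14L\delta|\sigma-\sigma'|_\infty\le|s-s'|_\infty\le2L\delta|\sigma-\sigma'|_\infty.\tag{4.2}$$

Call $s$ *inner* if $|s-L\delta\sigma|_\infty\le\delta$. If $s$ is not inner and $\sigma=\sigma'$, then $\delta/2\le|s-s'|_\infty\le L\delta$. So $\varphi/\delta^2\asymp1+|\sigma-\sigma'|^2$ on the rows which are not inner. Since $\varphi$ has rank at most $d+2$, Lemma 4.3 applies to these rows, and the constant $\varepsilon$ costs one more product. From now on all rows are inner.

*Step 3: normalization.* Fix $\sigma$, and take the closed convex hull of the points $z(s)$ for inner $s$ with $\sigma(s)=\sigma$. Columns are themselves inner points, so we need only consider those $\sigma$ for which this set is nonempty.

By John's theorem, there is an affine bijection of its affine hull onto a coordinate subspace of $R^{d+1}$ with the following property. The image $K_\sigma$ of the set contains the unit ball of that subspace and is contained in $(d+1)\mathbf B$. Let $w(s)\in K_\sigma$ be the image of $z(s)$.

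For a column $s'$ with $\sigma'=\sigma$, transfer $\ell_{s'}/\delta^2$ to that subspace and extend it by orthogonal projection. We obtain an affine function $\omega_{s'}$ on $R^{d+1}$ such that

$$\omega_{s'}(w(s))=\varphi(s,s')/\delta^2\quad\text{whenever }\sigma(s)=\sigma(s').\tag{4.3}$$

In (4.3) we have $|s-s'|_\infty\le3\delta/2$, so $0\le\omega_{s'}\le3d\kappa$ on $K_{\sigma'}$. Hence there is a constant $C_1=C_1(d,\kappa)$, independent of $L$ and $\delta$, such that $\omega_{s'}$ is $C_1$-Lipschitz and

$$|\omega_{s'}|\le C_1\quad\text{on }\Gamma=[-d-1,d+1]^{d+1}.$$

Choose $c(\sigma)$ for $K_\sigma$ as in (4.1), and extend $c$ arbitrarily to $Z^d$. Then

$$\omega_{s'}+C_1\eta\ge0\quad\text{on }\Pi_{c(\sigma')}.\tag{4.4}$$

*Step 4: decomposition.* Take $\tau$ and $\Delta=\Delta(\sigma,\tau(\sigma'))$ from Lemma 4.4. We have $(\varphi+\varepsilon)/\delta^2=G_1+G_2+G_3$, where

$$G_1=\varphi/\delta^2-\omega_{s'}(w(s))-19C_1|\sigma-\sigma'|^2,$$

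$$G_2=C_1\big(19|\sigma-\sigma'|^2-\Delta\big),$$

$$G_3=\omega_{s'}(w(s))+C_1\eta+C_1\Delta .$$

The matrix $G_1$ has rank at most $3(d+2)$, and by (4.3) it vanishes when $\sigma=\sigma'$. Choose $L$ with $L^2/(16d\kappa)\ge21C_1$. Then (4.2) gives

$$C_1|\sigma-\sigma'|^2\le G_1\le C|\sigma-\sigma'|^2 .$$

So $G_1$ has the required type by Lemma 4.3. The matrix $G_2$ has it by Lemma 4.4 (iii).

For $G_3$, consider the columns with one fixed value of $\tau(\sigma')$. On them $c(\sigma')$ has a fixed value $c$, and $\Delta$ depends only on the row. There are two kinds of rows.

If $c(\sigma)=c$, then $w(s)\in\Pi_c$. Write it as a convex combination $\sum\lambda_v(s)v$ of the vertices of $\Pi_c$. Then

$$G_3=\sum_v\lambda_v(s)\big(\omega_{s'}(v)+C_1\eta\big)+C_1\Delta,$$

and all factors are nonnegative by (4.4).

If $c(\sigma)\ne c$, then $\Delta\ge1$. Writing $w(s)$ as a convex combination of the vertices of $\Gamma$, we have

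$$G_3=\sum_v\lambda_v(s)\big(\omega_{s'}(v)+C_1\big)+C_1(\eta+\Delta-1),$$

and again all factors are nonnegative.

Each value of $\tau$ thus costs $O(S)$ products. In all, $G_3$ is a sum of $O(S^{d+2})=O(k)$ products of nonnegative factors. ∎

## 5. Construction of small linear programs

Proof of Theorem 1.2 (b). For $s=(x,y)$ and $s'=(x',y')$ in $P\times Q$, put

$$\varphi(s,s')=f_{s'}(x)-g_s(y')=\big(f_{s'}(x)-h(x,y')\big)+\big(h(x,y')-g_s(y')\big).$$

By (2.1), $\varphi(s,s')\asymp|s-s'|^2$. For fixed $s'$, it is an affine function of $(x,g_s)\in R^m\times R^{n+1}$. For fixed $s$, it is an affine function of $(y',f_{s'})\in R^n\times R^{m+1}$. So Theorem 4.1, with a larger $\kappa$, applies both to $\varphi$ and to its transpose. Put $\varepsilon'=\varepsilon/16$.

Suppose first that $k\le l$. For an integer $k_1\ge2$, Theorem 4.1 gives

$$\varphi(s,s')+\varepsilon'=\sum_{i=1}^ra_i(s)b_i(s'),\qquad r=O\Big(k_1+\frac{\varepsilon^{-d/2}}{k_1\log k_1}\Big),$$

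where all factors are nonnegative and the $a_i$ span a space of dimension $O(k_1)$. Let $E$ be the linear span of the vectors

$$e(s)=\big((x,1),\,g_s,\,a(s)\big),\qquad s=(x,y)\in P\times Q.$$

Then $\dim E=O(k_1)$. By linearity, every $(\xi,\gamma,a)\in E$ satisfies

$$f_{s'}(\xi)-\gamma(y')+\varepsilon'\xi_{m+1}=\sum_ia_ib_i(s')\quad\text{for all }s'.\tag{5.1}$$

Consider the program

$$\inf\{f(\xi);\ (\xi,\gamma,a)\in E,\ a\ge0,\ \xi\in X,\ \gamma\ge g\text{ at the vertices of }Q\}.\tag{5.2}$$

Choose a basis of $E$, and write each coordinate as a difference of two nonnegative variables. Then (5.2) has the form (LP), with $O(k_1)$ variables and $r+O(1)$ constraints.

For an admissible pair, take $s,s',t,t'$ from Lemma 2.1 (ii). The vector $te(s)$ is feasible for (5.2) and has cost $M$. Conversely, every feasible vector has $0\le\xi_{m+1}\le f(\xi)$, so (5.1) gives

$$f(\xi)\ge t'f_{s'}(\xi)\ge t'\gamma(y')-t'\varepsilon'\xi_{m+1}\ge M-2\varepsilon'f(\xi).$$

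The value of (5.2) therefore lies between $M/(1+2\varepsilon')$ and $M$. Since $M\le4$, the program is $\varepsilon$-exact.

Take $k_1=\lfloor k/C'\rfloor$ with $C'$ large. If the constant in the hypothesis of (b) is large enough, then $k_1\ge2$, and the program has at most $k$ variables and $l$ constraints.

Suppose now that $k>l$. Apply Theorem 4.1 to the transpose, with $k_1=\lfloor l/C'\rfloor$, so that the $b_i$ span a space of dimension $O(k_1)$. Let $E'$ be the span of the vectors $((y',1),f_{s'},b(s'))$, and consider

$$\sup\{g(\eta);\ (\eta,\psi,b)\in E',\ b\ge0,\ \eta\in Y,\ \psi\le f\text{ at the vertices of }P\}.$$

By Lemma 2.1 (ii), its value is at least $M$. The analogue of (5.1) shows that every feasible vector satisfies

$$g(\eta)\le tg_s(\eta)\le t\psi(x)+t\varepsilon'\eta_{n+1}\le M+2\varepsilon'g(\eta).$$

So the value is at most $M/(1-2\varepsilon')\le M+\varepsilon$. This program has at most $l$ nonnegative variables and $k$ constraints. Its linear programming dual has the same value and is the required program. ∎

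Taking $k=l$ in (b), and using $k+l\ge2\sqrt{kl}$ in (a), we obtain the second row of the table in Section 1.

## 6. Comparison with the approximation of convex bodies

The *extension complexity* of a polytope is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto it.

Fix $d\ge1$ and $\kappa>1$. Let $\mathcal K$ be the class of convex bodies in $R^{d+1}$ with $C^2$ boundary and all principal curvatures in $[1/\kappa,\kappa]$. Let $r(\varepsilon)$ be the least $r$ such that every $K\in\mathcal K$ is within Hausdorff distance $\varepsilon$ of a polytope of extension complexity at most $r$. Without auxiliary variables the corresponding order is $\varepsilon^{-d/2}$, by [4].

**Theorem 6.1.** *As $\varepsilon\to0$, with constants depending only on $d$ and $\kappa$,*

$$r(\varepsilon)\asymp\frac{\varepsilon^{-d/4}}{\sqrt{\log(1/\varepsilon)}}.$$

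Proof. Let $K\in\mathcal K$. For a unit vector $\nu$, let $z(\nu)$ be the boundary point with outer normal $\nu$, and put

$$\varphi(\nu,\nu')=\langle\nu',z(\nu')-z(\nu)\rangle.$$

By Blaschke's rolling theorem, $K$ lies between the balls of radii $1/\kappa$ and $\kappa$ which touch it at $z(\nu)$ with the same outer normal. Hence

$$\frac{|\nu-\nu'|^2}{2\kappa}\le\varphi(\nu,\nu')\le\frac\kappa2|\nu-\nu'|^2.$$

Cover the sphere by $O(1)$ caps of angular radius $1/10$, and consider the columns in one cap. The concentric cap of radius $1/5$ is bi-Lipschitz equivalent to a ball in $R^d$. So Theorem 4.1 applies to the rows in that cap, and the Corollary of Lemma 4.1 applies to the other rows.

Take $k\asymp\varepsilon^{-d/4}/\sqrt{\log(1/\varepsilon)}$. We obtain $\varphi+\varepsilon=\sum a_i(\nu)b_i(\nu')$, with $O(k)$ terms and nonnegative factors. Intersect the affine hull of the points $(z(\nu),a(\nu))$ with $\{a\ge0\}$, and project to $R^{d+1}$. The image contains $K$. As in (5.1), each of its points $z$ satisfies $\langle\nu',z\rangle\le\langle\nu',z(\nu')\rangle+\varepsilon$ for all $\nu'$. This proves the upper bound.

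For the lower bound, take a function $\zeta$ on $R^{d+1}$ as in Section 3, and define $\delta$ by $\theta\delta^2\zeta(0)=4\varepsilon$. Choose $N\asymp\varepsilon^{-d/2}$ unit vectors $\nu_e$ at mutual distances at least $2\delta$. On the unit sphere, the functions

$$1+\theta\delta^2\sum_e\omega_e\,\zeta\Big(\frac{\nu-\nu_e}\delta\Big),\qquad\omega\in\{0,1\}^N,$$

are within $O(\theta)$ of $1$ in the $C^2$ norm. For a small constant $\theta$ they are therefore support functions of bodies $K_\omega\in\mathcal K$.

Approximate each $K_\omega$ within $\varepsilon$ by a polytope of extension complexity at most $r=r(\varepsilon)$. Let $H_\omega$ be the support function of this polytope, and let $x_e$ maximize $\langle\nu_e,\cdot\rangle$ on it. Put

$$z_e=(x_e,1),\qquad \xi_e=(-\nu_e,H_\omega(\nu_e)).$$

By Farkas' lemma, as in [13], the matrix $\langle z_e,\xi_{e'}\rangle$ is of type $(r+1,r+1)$. Two systems in one class of Lemma 3.1 satisfy $|H_\omega(\nu_e)-H_{\omega'}(\nu_e)|\le\varepsilon$ for all $e$. But this difference is at least $2\varepsilon$ when $\omega_e\ne\omega'_e$. So there are at least $2^N$ classes, and

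$$N\le C(r+1)^2\log\big(2(r+1)/\varepsilon\big).$$

This gives the lower bound. ∎

We close with two instances of Theorems 1.2 and 2.1. In both, $\kappa\ge\kappa_0$ is fixed and the orders refer to the worst $\kappa$-regular kernel.

EXAMPLE. Let $X$ and $Y$ be two-dimensional, so that $m=n=1$. A ray program needs of the order of $\varepsilon^{-1/2}$ variables and as many constraints. The least value of $k+l$ among all linear programs has order $(\varepsilon\log(1/\varepsilon))^{-1/2}$.

Now let $X$ be four-dimensional and $Y$ two-dimensional. A ray program needs of the order of $\varepsilon^{-3/2}$ variables. The least value of $k+l$ among all linear programs has order $\varepsilon^{-1}(\log(1/\varepsilon))^{-1/2}$.
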